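# When Causal Knowledge Must Be Stratified: A Representation Theorem for Finite-Valued Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified logic programs under the stable model semantics are known to respect basic principles of causal reasoning. This paper proves a converse. Consider deterministic mechanisms over finitely many values that may be wired into arbitrary well-typed feedback systems, and a semantics that selects one solution of every such system. Assume that it satisfies causal irrelevance, Pearl's composition axiom, and independence of unrealized alternatives. The last condition holds whenever the most normal solution is selected, for any ranking of worlds. No order on the values, default value or monotonicity is assumed. The main result shows that the semantics is then the stable model semantics of stratified programs with auxiliary atoms. Each mechanism translates into a fixed block of clauses, and $d$ values require at most $2d^2$ strata, however large the system is. Conversely, every semantics given by such a translation is a coarsening of one that satisfies the principles. For Boolean variables, no auxiliary atoms are needed. Finally, no finite-valued semantics that satisfies the principles can allow unrestricted wiring of disjunction and negation and still agree with the stable model semantics on all stratified programs.

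**Keywords:** Causal Logic · Stable Model Semantics · Stratification · Cyclic Causal Models · Interventions

## 1 Introduction

In Pearl's theory [18], the effect of an action is predicted by replacing a structural equation and solving the resulting system. In the presence of feedback there may be several solutions. A prediction then requires a rule for selecting one.

**Example 1.** Rückschloß and Weitkämper [22] consider two houses that can set each other on fire. If neither is ignited from outside, the equations are $f_1:=f_2$ and $f_2:=f_1$. In one solution nothing burns, and in the other two fires sustain each other. The stable model of the clauses $f_1\leftarrow f_2$ and $f_2\leftarrow f_1$ is the first solution.

They show that stable models are the causally founded worlds of a program, and that stratified abductive logic programs satisfy causal irrelevance and support interventions. In this sense, stratified programs are sound for causal modeling. Their analysis starts from clauses, however, where falsity is already the default. It therefore cannot tell whether some entirely different treatment of feedback would serve equally well.

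**Example 2.** Each of two firms stays solvent as long as the other does. The equations are those of Example 1, but now one expects both variables to be true. If a firm has ten possible states, there may be no natural order on them and hence no least solution. One could select a most normal solution, nest least and greatest fixed points, or add a value "undefined".

This work starts from mechanisms instead of clauses. It fixes an arbitrary library of deterministic, finite-valued mechanisms and considers any semantics that assigns one outcome to every well-typed system built from them. The semantics is only required to satisfy Principles 1–4 below.

Theorem 3, the main result, shows that every such semantics is the stable model semantics of stratified programs with auxiliary atoms. The translation works equation by equation, and the number of strata depends only on the number of values. Up to coarsening of the values, the principles characterize these translations. Thus default negation, least fixed points and strata can all be derived from principles that mention none of them.

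The proof first derives that the same causes have the same effects (Theorem 2), and then a form of causal foundation (Lemma 4). Theorem 4 removes the auxiliary atoms for Boolean variables. Theorem 5 shows that, under the same principles, finitely many values do not suffice to extend the stable models of stratified programs to unrestricted negation.

**Principle 1 (Natural Necessity [22]).** The outcome obeys every mechanism.

**Principle 2 (Causal Irrelevance [22, 27]).** Adding effects to a model does not change the outcome for the variables already present.

**Principle 3 (Composition [12]).** Forcing a variable to the value it would have taken anyway changes nothing.

**Principle 4 (Independence of Unrealized Alternatives [5, 17]).** Ruling out states that do not occur does not change which state occurs.

## 2 Preliminaries

This section fixes notation for causal models and recalls the one result on logic programs that the main proof uses.

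### 2.1 Causal Models with Feedback

**Definition 1 (Library).** Fix finitely many **types**. Each type $t$ has a finite, non-empty set $D_t$ of **values**. These sets are regarded as disjoint, $D$ is their union, and $d:=|D|$. A **mechanism** is a function $f:D_{t_1}\times\dots\times D_{t_n}\to D_t$ with $n\ge0$. A **library** $\mathcal L$ is a set of mechanisms that contains all constant functions and projections and is closed under composition.

Constants express interventions and the values of external variables. Projections pass a value on, and composition writes a chain of mechanisms as one equation. Types restrict how mechanisms may be connected.

**Definition 2 (Causal Model).** A **model** $M$ over $\mathcal L$ consists of a finite set $V$ of typed variables and, for each $v\in V$, one well-typed equation
$$v:=f_v(v_1,\dots,v_n),\qquad f_v\in\mathcal L .$$
The variable $v_i\in V$ is the $i$-th **parent** of $v$. Parents may repeat and may include $v$. The set of assignments that satisfy all equations is $\mathrm{Sol}(M)$.

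A set $A\subseteq V$ is **closed** if it contains all parents of its elements. Its equations then form a model $M|_A$. The **modified model** $M_{v:=b}$ replaces the equation of $v$ by $v:=b$.

### 2.2 Stratified Logic Programs

A propositional logic program is **stratified** if its atoms can be assigned **levels** such that, in each clause, positive body atoms have at most the level of the head and negated body atoms have smaller level.

**Theorem 1 (Stable Models of Stratified Programs [1, 13]).** *A stratified program has exactly one stable model. Given its atoms of level below $\ell$, its atoms of level $\ell$ form the least set closed under the clauses whose heads have level $\ell$.* □

An abductive program additionally has **abducibles**, which head no clause and are chosen freely. An intervention deletes the clauses for the targeted atoms and adds facts for those that are set to true [22].

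## 3 Problem Statement

**Definition 3 (Semantics).** A **semantics** for $\mathcal L$ assigns to every model $M$ over $\mathcal L$ an assignment $[\![M]\!]$ of values to its variables, called the **outcome**. Renaming the variables of $M$ must rename the outcome accordingly.

**Formalization 1 (Principles 1–4).** A semantics is **admissible** if the following hold for all models.

- **(P1)** $[\![M]\!]\in\mathrm{Sol}(M)$.
- **(P2)** If $A$ is closed, then $[\![M]\!]|_A=[\![M|_A]\!]$.
- **(P3)** If $[\![M]\!](v)=b$, then $[\![M_{v:=b}]\!]=[\![M]\!]$.
- **(P4)** If $M$ and $N$ have the same variables and $[\![M]\!]\in\mathrm{Sol}(N)\subseteq\mathrm{Sol}(M)$, then $[\![N]\!]=[\![M]\!]$.

Condition (P2) is the deterministic case of causal irrelevance as formalized in [23]. It implies non-interference, since the variables that do not descend from the target of an intervention form a closed set. Condition (P4) holds whenever the assignments to each set of variables are ranked by normality and the outcome is the most normal solution. The ranking may be arbitrary.

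To say that a semantics is given by stratified programs, one must restrict the translation. Otherwise each outcome could simply be listed as a set of facts.

**Definition 4 (Rule Scheme).** A **stratified rule scheme** for $\mathcal L$ has a finite set $Q$ of unary predicates, each with a level. It includes a predicate $\mathit{is}_b$ for each $b\in D$. For each $n$-ary $f\in\mathcal L$, it provides finitely many clauses with heads $p(x)$ and body literals about $x,x_1,\dots,x_n$. A body literal has at most the level of the head. It has smaller level if it is negative or is about $x$.

The program $\mathbf P(M)$ contains, for each variable $v$ of $M$, the clauses for $f_v$ with $v,v_1,\dots,v_n$ in place of $x,x_1,\dots,x_n$. The scheme **represents** a semantics if, for all $M$, $v$ and $b$, the stable model of $\mathbf P(M)$ contains $\mathit{is}_b(v)$ exactly when $[\![M]\!](v)=b$.

**Remark 1.** The clauses for a constant $b$ give fixed truth values to all atoms about $x$. Passing from $M$ to $M_{v:=b}$ therefore corresponds to an ordinary intervention on the atoms about $v$ in $\mathbf P(M)$. An external variable is handled by coding its value with abducibles and guarding the clauses for each constant by its codes. A representing scheme thus yields one stratified abductive program per model that is correct for all external values and all interventions.

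The question is which admissible semantics are represented by a stratified rule scheme.

## 4 Main Result

### 4.1 Stratified Semantics Are Admissible

We begin with the direction that is essentially known [19, 25].

**Definition 5 (Stratified Mechanisms).** Suppose that the values of each type are the subsets of a finite set of predicates with levels. A mechanism is **stratified** if, for every $\ell$, the level-$\ell$ part of its output is independent of the higher-level parts of its arguments and monotone in their level-$\ell$ parts. The **layered solution** of a model with stratified mechanisms is obtained by taking least fixed points at levels $0,1,\dots$ in turn.

**Lemma 1.** *The stratified mechanisms form a library. On every library of stratified mechanisms, the layered solution is an admissible semantics.*

*Proof.* The first claim and (P1) are immediate. Least fixed points commute with renaming and with restriction to closed sets, which gives (P2).

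For (P3), let $s$ and $s'$ be the layered solutions of $M$ and $M_{v:=s(v)}$. Assume that they agree below level $\ell$, and consider level $\ell$. Since $s$ solves the modified equations, $s'\subseteq s$. By monotonicity, $f_v(s')\subseteq f_v(s)=s'(v)$. So $s'$ is a pre-fixed point of the original equations, and $s\subseteq s'$.

For (P4), note that $s$ is pointwise contained in any other solution at the lowest level where the two differ. At most one member of a set of assignments has this property, and it is inherited by subsets that contain $s$. □

### 4.2 Same Causes, Same Effects

In Sections 4.2 and 4.3, fix an admissible semantics. The first goal is to show that making copies of variables does not affect the outcome.

**Definition 6 (Unfolding).** An **unfolding** $\varphi:M'\to M$ maps the variables of $M'$ to those of $M$ such that $f_x=f_{\varphi(x)}$ and $\varphi(x_i)=\varphi(x)_i$ for all $x$ and $i$. The sets $\varphi^{-1}(v)$ are its **fibers**.

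**Example 3.** The model of Example 1 is an unfolding of $f:=f$. More generally, an unfolding may replace a single loop by an arbitrarily large network of interlocking loops.

**Lemma 2.**

1. *Adding a variable whose parents are old variables, and then rewriting equations without changing the set of solutions, preserves the outcome on the old variables.*
2. *If $\varphi:M'\to M$ is an unfolding and $[\![M']\!]$ is constant on each fiber, then $[\![M']\!]=[\![M]\!]\circ\varphi$.*

*Proof.* Part 1 follows from (P2) and (P4).

For Part 2, the image of $\varphi$ is closed, so by (P2) we may assume that $\varphi$ is onto. Choose a representative in each fiber. Define a model $N$ on the variables of $M'$ in which the representatives carry a copy of $M$, and every other variable $x$ has the equation $x:=\bar x$, where $\bar x$ is its representative. Then
$$\mathrm{Sol}(N)=\{s\circ\varphi: s\in\mathrm{Sol}(M)\}\subseteq\mathrm{Sol}(M').$$
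The outcome $[\![M']\!]$ is a solution that is constant on fibers, so it lies in $\mathrm{Sol}(N)$. By (P4), it equals $[\![N]\!]$. By (P2) and (P1), $[\![N]\!]=[\![M]\!]\circ\varphi$. □

**Theorem 2 (Same Causes, Same Effects).** *Under an admissible semantics, every unfolding $\varphi:M'\to M$ satisfies $[\![M']\!]=[\![M]\!]\circ\varphi$.*

*Proof.* We use induction on the largest size $q$ of a fiber. For $q\le1$, Lemma 2(2) applies. Let $q\ge2$. Write $B$ for the set of variables of $M$ whose fiber has size $q$, and $A$ for the remaining variables. Let $B'$ and $A'$ be their preimages.

*Two reductions.* It suffices to prove the claim at the variables in $A'$. Indeed, for any other variable $x$, one can add $o':=x$ to $M'$ and $o:=\varphi(x)$ to $M$, and put $\varphi(o'):=o$. The new fiber has size $1$, and the outcomes are preserved.

Next, suppose that $v$ and $v_i$ lie in $B$ and that the map $x\mapsto x_i$ between their fibers is not bijective. In $M$, add $w:=v_i$ and make $w$ the $i$-th parent of $v$. In $M'$, add $w_y:=y$ for each $y$ in the image of the map, and make $w_{x_i}$ the $i$-th parent of each $x\in\varphi^{-1}(v)$. The outcomes are preserved by Lemma 2(1), and the fiber of $w$ has fewer than $q$ elements. We may therefore assume that all these maps are bijective.

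*Frames and ports.* A **frame** at $v\in B$ is a bijection $\sigma:\{1,\dots,q\}\to\varphi^{-1}(v)$. If $v_i\in B$, then $\sigma_i(j):=\sigma(j)_i$ defines a frame $\sigma_i$ at $v_i$.

A **port** of $M$ is a pair $c=(a,i)$ with $a\in A$ and $a_i\in B$. For each port, choose a frame $\sigma^c$ at $a_i$. A port of $M'$ is a pair $c=(x,i)$ with $x\in A'$ and $x_i\in B'$. It lies over the port $\varphi c:=(\varphi(x),i)$. Define $n(c)$ by $\sigma^{\varphi c}(n(c))=x_i$.

*Two new models.* The model $N$ has the variables in $A$ and a variable $(c,\sigma)$ for each port $c$ of $M$ and each frame $\sigma$.

- A variable in $A$ keeps its equation, except that its parent at a port $c$ becomes $(c,\sigma^c)$.
- If $\sigma$ is a frame at $v$, then $(c,\sigma)$ has the mechanism $f_v$. Its $i$-th parent is $(c,\sigma_i)$ if $v_i\in B$, and $v_i$ otherwise.

The model $N'$ has the variables in $A'$ and a variable $(c,\sigma)$ for each port $c$ of $M'$ and each frame $\sigma$.

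- A variable in $A'$ keeps its equation, except that its parent at a port $c$ becomes $(c,\sigma^{\varphi c})$.
- If $\sigma$ is a frame at $v$, then $(c,\sigma)$ has the mechanism $f_v$. Its $i$-th parent is $(c,\sigma_i)$ if $v_i\in B$, and $\sigma(n(c))_i\in A'$ otherwise.

By construction, the following three maps are unfoldings:
$$
\begin{aligned}
\psi&:N\to M, & a&\mapsto a, & (c,\sigma)&\mapsto v\quad(\sigma\text{ a frame at }v),\\
\psi'&:N'\to M', & x&\mapsto x, & (c,\sigma)&\mapsto\sigma(n(c)),\\
\chi&:N'\to N, & x&\mapsto\varphi(x), & (c,\sigma)&\mapsto(\varphi c,\sigma).
\end{aligned}
$$
Each fiber of $\chi$ has the size of a fiber of $\varphi$ over $A$. The induction hypothesis thus gives $[\![N']\!]=[\![N]\!]\circ\chi$.

*Symmetry.* We show that $[\![N']\!]$ is constant on the fibers of $\psi'$. Force every variable in $A'$ to its actual value. By (P3), this preserves the outcome, and afterwards these variables have no parents.

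Let $(c,\sigma)$ and $(e,\tau)$ have the same image under $\psi'$. The permutation $\pi:=\sigma^{-1}\tau$ then sends $n(e)$ to $n(c)$. Consider the map $(c,\rho)\mapsto(e,\rho\pi)$, where $\rho$ ranges over all frames. It preserves mechanisms. It also preserves parents, because $(\rho\pi)_i=\rho_i\pi$ and $\rho\pi(n(e))=\rho(n(c))$.

If $c\ne e$, extend the map by its inverse on the variables $(e,\rho)$. Extend it by the identity on all remaining variables. The result is a renaming that maps the modified model to itself and sends $(c,\sigma)$ to $(e,\tau)$. Hence these two variables have the same outcome.

The same argument, without the condition on $n$, shows that $[\![N]\!]$ is constant on the fibers of $\psi$. Lemma 2(2) now applies to both $\psi$ and $\psi'$. For $x\in A'$, we obtain
$$[\![M']\!](x)=[\![N']\!](x)=[\![N]\!](\varphi(x))=[\![M]\!](\varphi(x)).\qquad\square$$

### 4.3 Causal Foundation

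The next step finds a finite certificate for the actual value of a variable. Fix a finite list $Z$ of typed **coordinates**. A **point** is an assignment of values to $Z$. Let $\mathcal F$ be the set of mechanisms in $\mathcal L$ with argument list $Z$. This set is finite.

**Definition 7 (Founded Functions).** A function $h\in\mathcal F$ is **founded at** a point $\gamma$ if there are a model $K$ and functions $k_w\in\mathcal F$, one for each variable $w$ of $K$, such that:

- the assignment $k(\zeta):=(k_w(\zeta))_w$ solves $K$ for every point $\zeta$;
- $k(\gamma)=[\![K]\!]$;
- $h=k_w$ for some $w$.

**Example 4.** For monotone Boolean mechanisms with least fixed points, the projection $z$ is founded at the point *false*, as witnessed by the model $w:=w$. It is not founded at *true*, by Lemma 3(2) below. Foundedness thus plays the role that the absence of unfounded sets plays in [22].

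**Lemma 3.**

1. *If $h_1,\dots,h_n$ are founded at $\gamma$ and $f\in\mathcal L$, then $f(h_1,\dots,h_n)$ is founded at $\gamma$.*
2. *Let $Y\subseteq Z$. For each $z\in Y$, let $h_z\in\mathcal F$ depend only on the coordinates in $Y$, be founded at $\gamma$, and satisfy $h_z(\gamma)=\gamma(z)$. Then the model $G$ with the equations $z:=h_z(Y)$ for $z\in Y$ has the outcome $\gamma|_Y$.*

*Proof.* By (P2), a disjoint union of witnesses as in Definition 7 is again a witness. For Part 1, take such a union and add a variable with the mechanism $f$.

For Part 2, let $(K,k)$ be the disjoint union of one witness for each $z\in Y$. Let $w_z$ be a variable of the $z$-th witness with $k_{w_z}=h_z$. Define a model $K^*$ on the variables of $K$ by the equations $w:=k_w(\zeta)$. Here $\zeta(z)$ is the variable $w_z$ for $z\in Y$, and the constant $\gamma(z)$ otherwise.

Every solution of $K^*$ lies in the image of $k$, so it solves $K$. Moreover, $[\![K]\!]=k(\gamma)$ gives $w_z$ the value $h_z(\gamma)=\gamma(z)$, so it solves $K^*$. By (P4), $[\![K^*]\!]=[\![K]\!]$. In $K^*$, the variables $w_z$ form a closed set that carries a copy of $G$. The claim follows from (P2). □

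For a model $M$ with outcome $s$ and a point $\gamma$, define
$$H^0_v(\gamma):=\{h\in\mathcal F:h(\gamma)=s(v)\},\qquad H^{m+1}_v(\gamma):=\{f_v(h_1,\dots,h_n):h_i\in H^m_{v_i}(\gamma)\}.$$
These are the functions obtained by tracing the causes of $v$ back for $m$ steps and then inserting arbitrary functions that take the actual values at $\gamma$.

**Lemma 4 (Causal Foundation).** *The sets $H^m_v(\gamma)$ decrease with $m$. For all sufficiently large $m$, their elements are founded at $\gamma$.*

*Proof.* Since $s$ is a solution, $H^1_v(\gamma)\subseteq H^0_v(\gamma)$. By induction the sets decrease, so they stabilize at sets $H_v$.

Let $K$ have the variables $(v,h)$ with $h\in H_v$. For each of them, choose $h_i\in H_{v_i}$ with $h=f_v(h_1,\dots,h_n)$, and take the equation
$$(v,h):=f_v\big((v_1,h_1),\dots,(v_n,h_n)\big).$$
Put $k_{(v,h)}:=h$. Then $k(\zeta)$ solves $K$ for every $\zeta$. The map $(v,h)\mapsto v$ is an unfolding, so Theorem 2 gives $[\![K]\!](v,h)=s(v)=h(\gamma)$. □

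### 4.4 The Representation Theorem

A rule scheme may use auxiliary atoms that the values do not record. The following notion accounts for this.

**Definition 8 (Coarsening).** Let $\mathcal L$ and $\hat{\mathcal L}$ be libraries over the same types, possibly with different finite sets of values. A semantics for $\mathcal L$ is a **coarsening** of one for $\hat{\mathcal L}$ if there are type-preserving maps $f\mapsto\hat f$ from $\mathcal L$ to $\hat{\mathcal L}$, and $\eta$ from the values of $\hat{\mathcal L}$ to $D$, such that $[\![M]\!]=\eta\circ[\![\hat M]\!]$ for all $M$. Here $\hat M$ arises from $M$ by replacing each $f$ with $\hat f$.

**Theorem 3 (Representation).**

1. *Every admissible semantics for a library with $d$ values is represented by a stratified rule scheme with at most $2d^2$ levels.*
2. *A semantics is represented by a stratified rule scheme if and only if it is a coarsening of an admissible semantics.*

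*Proof.* For Part 1, the program will discard candidate values in a bounded number of rounds.

*Profiles.* Let $Z$ contain a coordinate $z_{a,b}$ for each ordered pair of values $a,b$ of the same type. The coordinate has that type and is identified with its projection in $\mathcal F$. Define two points by
$$\alpha(z_{a,b}):=a,\qquad\beta(z_{a,b}):=b.$$

A **profile** is a non-empty set $X\subseteq\mathcal F$ whose members all take the same value at $\beta$. This is the **value** of $X$. The profile is **founded** if all its members are founded at $\beta$. For each value $b$, the set $X_b:=\{z_{a,b}:a\text{ has the type of }b\}$ is a profile with value $b$. Mechanisms act on profiles by
$$f(X_1,\dots,X_n):=\{f(h_1,\dots,h_n):h_i\in X_i\}.$$
There are finitely many profiles, and they do not depend on any model.

*Rounds.* For a model $M$, let $S^0_v$ be the set of all values of the type of $v$. Given $(S^r_v)_v$, let $(T^r_v)_v$ be the least family of sets of profiles such that:

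- $X_b\in T^r_v$ for all $b\in S^r_v$;
- $f_v(X_1,\dots,X_n)\in T^r_v$ whenever $X_i\in T^r_{v_i}$ for all $i$.

Let $(S^{r+1}_v)_v$ be the greatest family such that every $b\in S^{r+1}_v$ satisfies:

- **(i)** $b\in S^r_v$;
- **(ii)** $b$ is the value of a founded profile in $T^r_v$;
- **(iii)** $b=f_v(b_1,\dots,b_n)$ for some $b_i\in S^{r+1}_{v_i}$.

*The actual value survives.* Let $s:=[\![M]\!]$ and assume that $s(v)\in S^r_v$ for all $v$. Put $X^0_v:=X_{s(v)}$ and $X^{m+1}_v:=f_v(X^m_{v_1},\dots,X^m_{v_n})$. By induction, $X^m_v\in T^r_v$ and $X^m_v\subseteq H^m_v(\beta)$. By Lemma 4, $X^m_v$ is founded for large $m$. Its value is $s(v)$. Hence the singletons $\{s(v)\}$ satisfy (i)–(iii), and $s(v)\in S^{r+1}_v$.

*No other value survives.* Consider, over all models at once, the sets
$$W_r:=\{([\![M]\!](v),b): M\text{ a model},\ v\text{ a variable of }M,\ b\in S^r_v\}.$$
They decrease with $r$. They contain every pair $(a,a)$, as the model $v:=a$ shows. Let $R\le d^2-d$ be the number of ordered pairs of distinct values of equal type. Then $W_r=W_{r+1}$ for some $r\le R$. Fix this $r$ and put $Y:=\{z_{a,b}:(a,b)\in W_r\}$. We show that $\alpha$ and $\beta$ agree on $Y$.

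Let $M$ be any model, with outcome $s$. Every profile in $T^r_u$ contains a function $h$ that depends only on $Y$ and satisfies $h(\alpha)=s(u)$. For $X_c$ with $c\in S^r_u$, take $h=z_{s(u),c}$. The property is preserved by the second rule in the definition of $T^r$.

It follows that, for all $m$, all $u$ and all $c\in S^{r+1}_u$, there is a function $h$ such that
$$h\in H^m_u(\alpha),\quad h(\beta)=c,\quad h\text{ is founded at }\beta,\quad h\text{ depends only on }Y. \tag{1}$$
For $m=0$, choose $h$ as above in the founded profile given by (ii). For the step from $m$ to $m+1$, use (iii) and Lemma 3(1).

Now let $(a,b)\in W_r$. Since $W_r=W_{r+1}$, there are a model $M$ and a variable $v$ with $[\![M]\!](v)=a$ and $b\in S^{r+1}_v$. Apply (1) to $v$ and $b$, with $m$ large enough for Lemma 4. This gives a function $h_{a,b}$ that depends only on $Y$, is founded at both $\alpha$ and $\beta$, and satisfies $h_{a,b}(\alpha)=a$ and $h_{a,b}(\beta)=b$.

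Consider the single model with the equations
$$z_{a,b}:=h_{a,b}(Y),\qquad (a,b)\in W_r.$$
By Lemma 3(2), its outcome is both $\alpha|_Y$ and $\beta|_Y$. So $W_r$, and hence $W_R$, contains only pairs $(a,a)$. Therefore $S^R_v=\{[\![M]\!](v)\}$ for all $M$ and $v$.

*The clauses.* Use predicates $\mathit{ex}_{r,b}$ of level $2r$ for $0\le r\le R$, predicates $\mathit{pr}_{r,X}$ of level $2r+1$ for $0\le r<R$, and predicates $\mathit{is}_b$ of level $2R+1$. For a mechanism $f$, take all well-typed instances of the following clauses with $r<R$:
$$
\begin{aligned}
\mathit{pr}_{r,X_b}(x)&\leftarrow\neg \mathit{ex}_{r,b}(x)\\
\mathit{pr}_{r,f(X_1,\dots,X_n)}(x)&\leftarrow \mathit{pr}_{r,X_1}(x_1),\dots,\mathit{pr}_{r,X_n}(x_n)\\
\mathit{ex}_{r+1,b}(x)&\leftarrow \mathit{ex}_{r,b}(x)\\
\mathit{ex}_{r+1,b}(x)&\leftarrow\textstyle\bigwedge_{X\text{ founded with value }b}\ \neg \mathit{pr}_{r,X}(x)\\
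\mathit{ex}_{r+1,b}(x)&\leftarrow\textstyle\bigwedge_{f(b_1,\dots,b_n)=b}\ \bigvee_{i}\ \mathit{ex}_{r+1,b_i}(x_i)\\
\mathit{is}_b(x)&\leftarrow\neg \mathit{ex}_{R,b}(x).
\end{aligned}
$$
The fifth line abbreviates the clauses obtained by multiplying out its body. This is a stratified rule scheme with $2R+2\le2d^2$ levels.

The three lines for $\mathit{ex}_{r+1,b}$ express the failure of (i), (ii) and (iii). Their least fixed point is thus the complement of the greatest family satisfying these conditions. By Theorem 1 and induction on $r$, the atom $\mathit{pr}_{r,X}(v)$ holds exactly when $X\in T^r_v$. Likewise, for $b$ of the type of $v$, the atom $\mathit{ex}_{r,b}(v)$ holds exactly when $b\notin S^r_v$. This proves Part 1.

*Part 2.* Given a coarsening of an admissible semantics, represent the latter by Part 1. Use the clauses of $\hat f$ for $f$, and add the clauses $\mathit{is}_{\eta(c)}(x)\leftarrow \mathit{is}_c(x)$ with fresh head predicates on a new top level.

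Conversely, let a scheme with predicates $Q$ be given. Take the subsets of $Q$ as the new values of every type. Given the predicates true of $x_1,\dots,x_n$, the clauses for $f$ determine, level by level, the predicates true of $x$. This defines a stratified mechanism $\hat f$. By Theorem 1 and induction on the levels, the stable model of $\mathbf P(M)$ is the layered solution of $\hat M$. Let $\eta$ read off the predicate $\mathit{is}_b$, and extend it in any type-preserving way to the remaining subsets. Lemma 1 completes the proof. □

**Corollary 1.** *Fix an admissible semantics and finitely many of its mechanisms. The outcome of a model built from them, under any intervention, can be computed in time linear in the number of variables.*

*Proof.* The program $\mathbf P(M)$ has linear size and a bounded number of levels. Each level is a propositional Horn program, whose least model can be computed in linear time [7]. □

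### 4.5 The Role of Auxiliary Atoms

For Boolean variables, the equations themselves already form a stratified program.

**Theorem 4 (Boolean Variables).** *Let every type have two values. A semantics is admissible if and only if the values of each type can be named* true *and* false*, and the types can be assigned levels, such that:*

1. *each mechanism depends only on arguments of at most the level of its output, and is monotone in those of equal level;*
2. *the outcome of each model is the stable model of the stratified program obtained by writing its equations in disjunctive normal form, with no higher-level variables and no negated variables of equal level.*

*Proof.* Sufficiency is Lemma 1 with one predicate per type.

For necessity, let *false* be the outcome of $x:=x$ in each type. Write $t\preceq t'$ if $\mathcal L$ contains a non-constant unary mechanism from $t$ to $t'$. Such mechanisms are bijections, so $\preceq$ is a preorder. Choose levels that respect $\preceq$ and agree exactly on equivalent types. Substituting constants shows that a mechanism depends only on arguments of at most its own level.

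Suppose that a mechanism is not monotone in an argument of equal level. Substituting constants gives a negation $p$ from a type $t$ to an equivalent type $t'$. There is also a bijection $p'\in\mathcal L$ from $t'$ to $t$. The equation $x:=p'(p(x))$ has a solution by (P1), so $p'$ is a negation as well. The models
$$\{x:=x,\ y:=p(x)\}\qquad\text{and}\qquad\{y:=y,\ x:=p'(y)\}$$
then have the same solutions. By (P2), their outcomes differ. This contradicts (P4) and proves Condition 1.

For Condition 2, delete all arguments on which a mechanism does not depend, using (P4). The variables of level at most $\ell$ now form a closed set. Restrict the model to it, and force the variables of lower level to their actual values. By (P2) and (P3), this preserves the outcome. The resulting model $N$ is monotone and has a least solution $s$.

Let $N_0$ keep the forced equations. For each variable $v$ of level $\ell$, let it contain $v:=\mathit{true}$ if $s(v)$ is true, and $v:=v$ otherwise. Then $[\![N_0]\!]=s$ by (P2), and $s\in\mathrm{Sol}(N)\subseteq\mathrm{Sol}(N_0)$. So $[\![N]\!]=s$ by (P4), and Theorem 1 applies. □

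With three values, it is no longer enough to encode each value by a set of atoms.

**Example 5.** Take one type with values $a,b,\top$, partially ordered by $a<\top$ and $b<\top$. Let $\mathcal L$ consist of the projections and of the monotone functions whose range omits $a$ or omits $b$. Call a variable *idle* if following projections back from it never reaches another kind of mechanism. In all solutions, a variable that is not idle stays within a fixed two-element chain. Hence, for each common value of the idle variables, there is a least solution. Let the outcome be the one in which they have the value $a$.

Conditions (P1)–(P3) follow as in Lemma 1. For (P4), note that $[\![M]\!]$ is a minimal solution, and that a variable is idle exactly when it takes all three values among the solutions. So if $[\![M]\!]\in\mathrm{Sol}(N)\subseteq\mathrm{Sol}(M)$, then every idle variable of $N$ is idle in $M$. This gives $[\![N]\!]\le[\![M]\!]$, and minimality gives equality.

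Suppose that, in some representing scheme, the atoms true of a variable depended only on its value. Take the lowest level at which the three sets of atoms do not all agree, and let $\sqsubseteq$ denote inclusion at that level. Every unary mechanism preserves $\sqsubseteq$. All three sets are fixed by the clauses for the identity, and $x:=x$ has the outcome $a$, so $a\sqsubseteq b$. The library has unary mechanisms that send $(a,b)$ to $(b,\top)$ and to $(\top,a)$. Thus $a\sqsubseteq b\sqsubseteq\top\sqsubseteq a$, a contradiction.

### 4.6 Beyond Stratification

In Definition 5, negation leads from one level to a higher one, and the library fixes the number of levels. One might hope to lift this restriction by adding finitely many truth values. Under Principles 1–4, this is impossible.

Let $\mathit{or}$, $\mathit{not}$ and $0$ be mechanisms of arity $2$, $1$ and $0$ on one type $t$. A model $M$ that uses only these defines a program $\Pi(M)$. The equation $v:=\mathit{or}(v_1,v_2)$ contributes $v\leftarrow v_1$ and $v\leftarrow v_2$. The equation $v:=\mathit{not}(v_1)$ contributes $v\leftarrow\neg v_1$, and $v:=0$ contributes nothing.

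**Theorem 5 (Unrestricted Negation).** *Let the semantics be admissible or a coarsening of an admissible semantics, and let $\theta:D_t\to\{\mathit{true},\mathit{false}\}$ be any map. Then there is a model $M$ built from $\mathit{or}$, $\mathit{not}$ and $0$ such that $\Pi(M)$ is stratified and $\theta\circ[\![M]\!]$ is not its stable model.*

*Proof.* By passing to the finer semantics, we may assume admissibility. Suppose that there is no such $M$. Call a value *attained* if it is the outcome of a variable in a model $M$ with stratified $\Pi(M)$. By (P1) and (P2), the attained values are closed under $\mathit{or}$ and $\mathit{not}$, and $\theta$ turns these into disjunction and negation. Let $Z$ consist of one coordinate $z$ of type $t$, so that points are values.

Let $(a,b)$ be a pair of attained values with $\theta(a)$ false and $\theta(b)$ true. Put $e(x):=\mathit{or}(x,a)$, and let $a^*$ be the outcome of $x:=e(x)$. Take a model that attains $a$ at a variable $u$, and add $x:=\mathit{or}(x,u)$. Forcing $u$ to $a$ and applying (P2)–(P4) shows that $x$ has the outcome $a^*$. So $a^*$ is attained, and $\theta(a^*)$ is false.

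Choose $m\ge1$ such that $e^m$ is idempotent, and define
$$p(y):=\mathit{not}\big(e^m(\mathit{or}(a^*,y))\big).$$
Then $p(a)=\mathit{not}(a^*)$ is attained and true, while $p(b)$ is attained and false. Moreover,
$$\text{if }k\in\mathcal F\text{ and }k(\gamma)=a,\text{ then }p\circ k\text{ is founded at }\gamma. \tag{2}$$
Indeed, for the model $x:=e(x)$, the function $\mathit{or}(a^*,k)$ lies in $H^0_x(\gamma)$. Its composite with $e^m$ lies in $H^{jm}_x(\gamma)$ for every $j\ge1$. So (2) follows from Lemmas 4 and 3(1).

Start with $(a_0,b_0):=(0,\mathit{not}(0))$. Let $p_n$ be the map constructed for $(a_n,b_n)$, and put $(a_{n+1},b_{n+1}):=(p_n(b_n),p_n(a_n))$. Since $D_t$ is finite, two even indices $n<n'$ carry the same pair $(a,b)$. The composite $h:=p_{n'-1}\circ\dots\circ p_n$ then fixes both $a$ and $b$.

By (2), $p_n$ is founded at $a$. Since $p_n(b)=a_{n+1}$, (2) also shows that $p_{n+1}\circ p_n$ is founded at $b$. By Lemma 3(1), $h$ is founded at both points. By Lemma 3(2), the model $z:=h(z)$ has both $a$ and $b$ as its outcome. This is impossible, since $\theta(a)\ne\theta(b)$. □

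In particular, the well-founded semantics [24] does not extend to an admissible semantics, even after refining its three truth values into finitely many more.

Finally, Theorem 3(1) fails without Principle 4.

**Example 6.** Take one Boolean type, with the constants and the disjunctions as mechanisms. Draw an edge $v_i\to v$ if $f_v$ depends on its $i$-th argument, and mark the edge if $i\ge2$. Let $v$ be true exactly when it is reachable from a variable with the constant mechanism *true*, or from a cycle that contains a marked edge. This semantics satisfies (P1)–(P3).

Suppose that a stratified rule scheme represents it. By Theorem 3(2), it is a coarsening of an admissible semantics. Let $g$ be the finer version of binary disjunction. In a long chain $x_0:=\mathit{false}$, $x_l:=x_l\lor x_{l-1}$, all variables are false. Their finer outcomes $c_l$ satisfy $c_i=c_j$ for some $i<j$. Put
$$e(x):=g(x,c_{j-1}),\qquad k(y):=g(c_j,g(c_{j-1},\dots g(c_{i+1},y)\dots)).$$
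Then $k(c_j)=c_j$. As in the proof of Theorem 5, $c_j$ is the outcome of $x:=e(x)$, and $e^m\circ k$ is founded at $c_j$ when $e^m$ is idempotent. So $x:=e^m(k(x))$ has the outcome $c_j$.

Write this equation out with one variable for each application of $g$, and read the constants from the chain. By (P2)–(P4), $x$ keeps the outcome $c_j$, which stands for *false*. But $x$ now lies on a cycle with a marked edge, a contradiction.

## 5 Conclusion and Related Work

For deterministic, finite-valued mechanisms that may be wired freely, Theorem 3 shows that a single-outcome semantics satisfying Principles 1–4 can always be written with stratified programs. Auxiliary atoms are unnecessary for Boolean variables (Theorem 4) but cannot be avoided in general (Example 5). A modeler who accepts these assumptions loses no expressive power by working with stratified abductive logic programs.

The closest earlier work is the soundness result of Rückschloß and Weitkämper [22], which they extend to probabilistic programs in [23]. Weitkämper [26] justifies the stable models of positive programs through temporal processes. Dix [6] classifies semantics of normal programs by abstract properties, some of which resemble (P2) and (P3). All of these take logic programs as given. Work on cyclic causal models typically assumes unique solvability or retains all solutions [3, 14]. Normality orderings on worlds appear in the analysis of actual causation by Halpern and Hitchcock [15]. Przymusinski [19] shows that the model of a stratified program is a preferred model, and Theorem 3 can be read as a converse.

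Laws of fixed point operations are studied in iteration theories [2]. Stratified least fixed points satisfy these laws [10], whereas the well-founded fixed point satisfies only some of them [4]. Ésik's representation theorem [11] starts from lattices that already carry stratifying preorders. The present work assumes no lattice, no order and no law for eliminating variables. Rondogiannis and Wadge [21] give a minimum model semantics for unrestricted negation with infinitely many truth values. Theorem 5 shows that finitely many would not suffice under Principles 1–4.

Two proof ideas come from automata theory. Theorem 2 corresponds to the commutative identities of iteration theories. Its reduction to symmetric systems follows the idea of Ésik's derivation of these identities from group identities [9], and of the holonomy decomposition [8]. The bounded number of rounds in Theorem 3 adapts the idea behind Rabin's theorem that a tree language is weakly definable if it and its complement are Büchi recognizable [16, 20]. Example 6 is a version of Rabin's language that is not weakly definable.

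The results concern libraries that are closed under rewiring. They do not classify the individual programs that satisfy causal irrelevance, a question raised in [22]. The number of auxiliary predicates in Theorem 3 is bounded in terms of $d$, but only by a tower of exponentials. It remains open whether much smaller schemes exist, whether one can decide if a finitely generated library has an admissible semantics, and what replaces stratification when a semantics selects several solutions or a distribution over them.
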